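\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ub}{\bar u}
\newcommand{\us}{u^\star}
\newcommand{\mlo}{\underline m}
\newcommand{\mhi}{\bar m}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Passive Profile-Anchored Control: The Sharp Force Threshold\\ for Exact Velocity Shaping in Fully Actuated Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot that touches its surroundings should be passive, and a robot that carries unknown loads should still move as planned. We determine how much force it takes to have both. The plant is fully actuated, with measured position and velocity, uncertain inertia, and an input gain bounded only from below. The plan is a bounded velocity field, with two bounded derivatives, that leads to a target. We give a formula for a threshold $\us$ on the Euclidean norm of the control force. Below $\us$, passive controllers cannot hold the field with arbitrary accuracy after every contact, whatever memory they have. Above $\us$, we construct a passive controller with continuous force that holds the field to any prescribed accuracy. It also recovers the field exactly, in finite time and from every state, under loads of known maximal size and rate. For slow motions, $\us$ tends to the load bound times a geometric invariant of the field, which equals one only for straight routes and can be infinite. The controller's gain has no bound that is uniform over all contacts, and we show why: passivity, a uniformly continuous force, and exact recovery in a load-independent time are incompatible. In particular, the super-twisting PACER controller of S\ae tre and Pedersen is not passive at any constant gain. Finally, for fixed routes, $\us$ is convex in the squared speed.
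\end{abstract}

\section{Introduction}

A convenient way to tell a machine how to move is to prescribe its velocity as a function of its position, $\dot q=f(q)$. If the machine is stopped or pushed aside, the prescription remains valid wherever it is let go. Two properties are then wanted of the controller. It should be \emph{exact}, so that the prescribed velocity is attained despite unknown inertia and loads. It should also be \emph{passive}, so that whoever does the pushing can draw only a bounded amount of energy from it. Passivity is the standard guarantee of stable contact with an unknown environment \cite{colgate,califano}.

S\ae tre and Pedersen \cite{pacer} obtain these properties one at a time, for one degree of freedom. Their static law is a spring and a damper, hence passive, but it does not reject persistent loads. Their dynamic law, PACER, adds a super-twisting loop and recovers the nominal motion exactly with a continuous input, semiglobally when the gain is unknown. They leave input saturation and several degrees of freedom open.

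In several degrees of freedom, passivity was the original motive for velocity field control \cite{li}. The passive designs pay for it in accuracy. The speed is determined by the stored energy \cite{li,duindam}, or part of the field is followed only while an energy tank lasts \cite{kronander}. A recent design instead gives up passivity at low energy \cite{dang}. Sliding-mode designs can be exact \cite{guldner}, but are not built to be passive. This leaves a basic question: which motions can a passive controller execute exactly, and with how much force?

The answer is easiest to see for slow motions. Suppose that loads up to $D$ are rejected, that the control force never exceeds $\ub$, and that the prescribed route to the target is twice as long as the straight line. Someone pulls the machine straight out to a distance $\ell$, at a cost of at most $\ub\ell$. They then let it return along its route while resisting with the force $D$, and collect $2D\ell$. Unless $\ub\ge2D$, repeating this yields unlimited energy. The effect is absent in one dimension, where every route is straight.

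Our main result is that cycles of this kind are the only obstruction, apart from the force needed to execute the motion at all. To our knowledge, this is the first necessary and sufficient force condition for passive velocity field control; only the case of equality is left open. We assume full actuation, position and velocity feedback, an input gain bounded only from below, and a $\mathcal C^2$ profile that is bounded together with its derivatives. By section, the contributions are:
\begin{enumerate}
\item[\ref{sec:bound}:] A threshold $\us$ below which passive controllers, with any memory, cannot hold the profile arbitrarily well (Thm.~\ref{thm:lower}), and its geometric meaning (Prop.~\ref{prop:geometry}).
\item[\ref{sec:static}:] For every force limit above $\us$, a discontinuous spring--damper law that makes the profile invariant under all loads within the given bound. It needs no energy tank, even if $f$ is not a gradient (Prop.~\ref{prop:static}).
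\item[\ref{sec:dynamic}:] A proof that no passive controller with uniformly continuous force recovers the profile exactly in a load-independent time (Thm.~\ref{thm:nogo}). Then, for every force limit above $\us$, a passive controller with continuous force that does so from every state, under loads of bounded rate (Thm.~\ref{thm:main}).
\item[\ref{sec:replan}:] For fixed routes, an exact convex description of the feasible speed profiles, and passive, transient-free switching between profiles that share a potential (Prop.~\ref{prop:replan}).
\end{enumerate}
Section~\ref{sec:example} works out an example, and Section~\ref{sec:discussion} covers related work and limitations.

\section{A force threshold for passive controllers}\label{sec:bound}

Consider the mechanical system
\begin{equation}
 M(q)\ddot q+C(q,\dot q)\dot q=b\,(u+\tau),\qquad q\in\R^n,
 \label{eq:plant}
\end{equation}
with control force $u$ and unmeasured external force $\tau$. The \emph{plant} $(M,b)\in\mathcal M\times[1,\infty)$ is unknown. Here $\mathcal M$ is a known nonempty set of symmetric $\mathcal C^2$ matrix functions, with $0<\mlo I\le M\le\mhi I$ and common bounds on their first two derivatives. As in \cite[Thm.~1]{pacer}, the constant $b$ is bounded only from below, so the physical inertia $M/b$ may be arbitrarily small. The matrix $C$ is formed from the Christoffel symbols of $M$. Thus $\dot M=C+C^\top$, and
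\begin{equation}
 \tfrac{d}{dt}(M\dot q)=b(u+\tau)+C^\top\dot q,\qquad
 \tfrac{d}{dt}\tfrac12|\dot q|_M^2=b\,\dot q\cdot(u+\tau).
 \label{eq:balance}
\end{equation}
We write $|\cdot|$ for the Euclidean norm, $|v|_M^2:=v^\top Mv$, $x_+:=\max\{x,0\}$ and $\chi:=(\mhi/\mlo)^{1/2}$.

During contact, $\tau$ may be any bounded measurable function. Given constants $D,D_1>0$, we call $\tau$ a \emph{load} if $|\tau|\le D$, and a \emph{regular load} if it is also $D_1$-Lipschitz in time.

\begin{definition}\label{def:profile}
A profile $f:\R^n\to\R^n$ is admissible if it is $\mathcal C^2$, if $f$, $f'$ and $f''$ are bounded, and if every solution of $\dot q=f(q)$ tends to the target $q=0$.
\end{definition}

An admissible profile vanishes at the target and nowhere else. We denote its flow by $\varphi_t$ and call its orbits \emph{routes}.

A lower bound should not depend on how a controller is realized, so we describe controllers by their signals. A \emph{record} is a pair $(q,u)$ on an interval $[0,t_0]$, with $\dot q$ Lipschitz and $u$ bounded and measurable.

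\begin{definition}\label{def:controller}
A controller is a nonempty set of records, each of which can be extended within the set both along any prescribed extension of $q$ and, for any finite time, as a solution of \eqref{eq:plant} with any plant and any bounded measurable $\tau$. The controller
\begin{enumerate}[label=\roman*.]
\item has force limit $\ub$ if $|u|\le\ub$ in every record;
\item is passive if, for every record, the work $\int u\cdot\dot q\,dt$ is bounded above over all its extensions;
\item holds $f$ within $\varepsilon$ if, whenever a record ends with $\dot q=f(q)$, every extension that solves \eqref{eq:plant} for some plant and some load satisfies $|\dot q-f(q)|\le\varepsilon$ from then on;
\item is exact if, for every record ending at $t_0$, there is a $T$ such that every extension that solves \eqref{eq:plant} for some plant and some regular load satisfies $\dot q=f(q)$ for $t\ge t_0+T$.
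\end{enumerate}
\end{definition}

This covers well-posed static, dynamic, adaptive and hybrid feedback from $(q,\dot q)$. Property ii is finiteness of the available storage \cite{willems}. By \eqref{eq:balance}, it bounds the energy $-\int\tau\cdot\dot q\,dt$ that the environment can draw. Property iii makes the route part of the specification, since exactness alone could be met by taking a shortcut to the target. It is required after every record because any record can arise, for any plant, through a suitable contact force.

On the profile, the control force must equal $a_M(q)/b-\tau$, where
\[
 a_M:=Mf'f+C(q,f)f .
\]
The largest force and the largest power that this can require are $D+A$ and $h(q)$, where
\begin{equation}
 A:=\sup_{M,\,q}|a_M(q)|,\qquad
 h:=\sup_{M,\,b,\,|\tau|\le D}f\cdot\Bigl(\frac{a_M}{b}-\tau\Bigr)
 =D|f|+\sup_M\,(f\cdot a_M)_+ .
 \label{eq:h}
\end{equation}

A \emph{cycle} is a finite list of arcs of routes, the $i$th running from $x_i$ to $\bar x_i:=\varphi_{t_i}(x_i)$, with $t_i\ge0$, $i=1,\dots,N$, and $x_{N+1}:=x_1$. Define
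\begin{equation}
 \Lambda:=\sup_{\text{cycles}}
 \frac{\sum_i\int_0^{t_i}h(\varphi_t(x_i))\,dt}{\sum_i|x_{i+1}-\bar x_i|},
 \qquad
 \us:=\max\{D+A,\ \Lambda\}\in(0,\infty].
 \label{eq:threshold}
\end{equation}
Cycles with zero denominator are omitted. Their numerator vanishes too, as $f$ has no closed orbit other than the target.

\begin{theorem}\label{thm:lower}
Let $f$ be admissible and $\ub<\us$. Then there is an $\varepsilon>0$ such that no passive controller with force limit $\ub$ holds $f$ within $\varepsilon$. This remains true if holding is required only for constant loads.
\end{theorem}

\begin{proof}
Let a controller with force limit $\ub$ hold $f$ within $\varepsilon\le1$ for constant loads. We i) compute its impulse and work along an arc, and then treat ii) $\ub<D+A$ and iii) $D+A\le\ub<\Lambda$.

i) Take a record ending in the state $(x,f(x))$, and extend it for a time $T$ with a plant $(M,b)$ and a constant load $\tau$. Call this a \emph{release}. By Gr\"onwall's inequality, $(q,\dot q)$ stays within $O(\varepsilon)$ of $(\varphi_t(x),f(\varphi_t(x)))$. The identities \eqref{eq:balance} express the impulse and the work through $(q,\dot q)$ and $\tau$ alone. Applying them to both motions gives
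\begin{equation}
 \int_0^T u\,dt=\int_0^T\Bigl(\frac{a_M}{b}-\tau\Bigr)dt+O(\varepsilon),\qquad
 \int_0^T u\cdot\dot q\,dt=\int_0^T f\cdot\Bigl(\frac{a_M}{b}-\tau\Bigr)dt+O(\varepsilon),
 \label{eq:release}
\end{equation}
with $a_M$ and $f$ evaluated at $\varphi_t(x)$. The implied constants depend neither on the controller nor on the preceding record.

ii) Choose $x$, $M$ and $|\tau|\le D$ with $|a_M(x)-\tau|>\ub$, and take $b=1$. For small $T$, and then small $\varepsilon$, the first relation in \eqref{eq:release} contradicts $|u|\le\ub$.

iii) Choose a cycle whose ratio in \eqref{eq:threshold} exceeds $\ub$. Subdividing its arcs changes neither sum. The functions $f\cdot(a_M/b-\tau)$ have a common Lipschitz constant, and their supremum is $h$. After a fine enough subdivision, we can therefore assign a plant $(M_i,b_i)$ and a constant load $\tau_i$ to each arc so that, for some $\eta>0$,
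\[
 \sum_i\int_0^{t_i}f\cdot\Bigl(\frac{a_{M_i}}{b_i}-\tau_i\Bigr)dt\ \ge\ \ub\sum_i|x_{i+1}-\bar x_i|+3\eta .
\]
Bring the state to $(x_1,f(x_1))$. For $i=1,\dots,N$, perform the $i$th release, and then prescribe a motion from its end state to $(x_{i+1},f(x_{i+1}))$. By stopping quickly, moving straight and starting quickly, the length of this motion can be kept within $\eta/(N\ub)$ of the distance between its end points. That distance is $|x_{i+1}-\bar x_i|+O(\varepsilon)$, and the work on the way is at least $-\ub$ times the length.

By \eqref{eq:release}, the work in one round is thus at least $2\eta-O(\varepsilon)$, which exceeds $\eta$ for small $\varepsilon$. The round ends in the state where it began and can be repeated indefinitely. Hence the controller is not passive.
\end{proof}

The term $\Lambda$ is mostly a matter of geometry. Define the \emph{leverage} $\gamma$ of $f$ as the supremum in \eqref{eq:threshold} with $h$ replaced by $|f|$. The numerator is then the total length of the arcs, so $\gamma$ depends only on the routes.

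\begin{proposition}\label{prop:geometry}
Let $f$ be admissible.
\begin{enumerate}[label=\roman*)]
\item $\gamma$ is at least the ratio of length to chord of any arc of a route, and $D\gamma\le\us\le(D+A)\gamma$. The threshold of the slowed profile $\theta f$ tends to $D\gamma$ as $\theta\downarrow0$.
\item $\gamma=1$ if and only if all routes are straight. In that case, and so always for $n=1$, one has $\us=D+A$.
\item If the routes are those of $\dot q=Bq$ with $B$ Hurwitz, then $\gamma=\max_{|x|=1}\int_0^\infty|Be^{Bt}x|\,dt$.
\item If $f'(0)$ is Hurwitz and $q\cdot f(q)\le-c|q||f(q)|$ for some $c>0$ and all large $|q|$, then $\us<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
For i), use cycles with one arc, which give $\gamma\ge1$, together with $D|f|\le h\le(D+A)|f|$. Slowing the profile replaces $A$ by $\theta^2A$.

For the rest, note that $\gamma\le c$ whenever some $c$-Lipschitz function $Z$ drops along every arc by at least its length. Indeed, $\sum_i[Z(x_i)-Z(\bar x_i)]=\sum_i[Z(x_{i+1})-Z(\bar x_i)]$. For ii), take $Z=|q|$ and use i). For iii), take the remaining length $Z(x)=\int_0^\infty|Be^{Bt}x|\,dt$. It is a norm, so its Lipschitz constant is the stated maximum, and long arcs give the reverse inequality.

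In iv), the target is globally asymptotically stable, so there is a smooth proper Lyapunov function $V$ \cite[Thm.~4.17]{khalil}. Let $|q|_P^2$ be a strict Lyapunov function for the linearization, and consider
\[
 \min\{|q|_P,\eta\}+\min\{V,\bar V\}+(|q|-R_0)_+ ,
\]
with $\eta$ small, $R_0$ large and $\bar V>\max_{|q|\le R_0}V$. Each term is Lipschitz and nonincreasing along routes. The first decreases at a rate of at least $c'|f|$, for some $c'>0$, where $|q|_P<\eta$. The third does so where $|q|>R_0$, and the second on the remaining compact set. A multiple of the sum serves as $Z$.
\end{proof}

\begin{remark}
The bound $D\gamma$ relies neither on plant uncertainty nor on a prescribed speed. Fix one plant, and ask only that the system, let go at rest at $x$ under a constant load, pass within $\varepsilon$ of each later point $\bar x$ of its route. A load opposed to $\bar x-x$ then draws work of at least $D|\bar x-x|-D\varepsilon$, by \eqref{eq:balance}. For $\ub<D\gamma$ and small $\varepsilon$, step iii) of the proof of Theorem~\ref{thm:lower} again excludes passivity.
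\end{remark}

\section{Static feedback for mechanical systems}\label{sec:static}

From now on, let $\ub>\us$. The absence of profitable cycles first yields a spring that respects the force limit and can pay for the motion along every route.

\begin{lemma}\label{lem:potential}
There are a $\delta>0$ with $D+A+\delta\le\ub$ and a $\ub$-Lipschitz function $U$, smooth away from the target, with $U(0)=0$ and $U(q)\ge D|q|$, such that $p:=-\nabla U$ satisfies
\begin{equation}
 p\cdot f\ge h+\delta|f|\qquad(q\ne0).
 \label{eq:spring}
\end{equation}
\end{lemma}

\begin{proof}
Taking the supremum over all finite lists of arcs, set
\[
 U_0(q):=\sup\Bigl\{\sum_{i=1}^N\int_0^{t_i}h(\varphi_t(x_i))\,dt
 -\Lambda\Bigl(|x_1-q|+\sum_{i<N}|x_{i+1}-\bar x_i|+|\bar x_N|\Bigr)\Bigr\}.
\]
Since $|x_1|+|\bar x_N|\ge|x_1-\bar x_N|$, the definition of $\Lambda$ gives $U_0(0)\le0$, and the trivial arc at the target gives equality. Thus $U_0$ is finite and $\Lambda$-Lipschitz. Prepending an arc from $q$ to a list shows that
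\[
 U_0(q)\ge\int_0^Th(\varphi_t(q))\,dt+U_0(\varphi_T(q)).
\]
Hence $-\nabla U_0\cdot f\ge h$ almost everywhere.

Let $\eta>0$, and let $(\pi_j)_{j\ge1}$ be a locally finite smooth partition of unity on $\R^n\setminus\{0\}$ with compact supports. The functions $f$ and $h$ are continuous, and $|f|$ has a positive minimum on each support. We can therefore choose mollifications $U_j$ of $U_0$ such that, on the support of $\pi_j$,
\[
 -\nabla U_j\cdot f\ge h-\eta|f|,\qquad |U_j-U_0|\le|q|,\qquad |\nabla\pi_j|\,|U_j-U_0|\le2^{-j}\eta .
\]
The function $\tilde U:=\sum_j\pi_jU_j$ extends continuously by $\tilde U(0)=0$. Its gradient is $\sum_j\pi_j\nabla U_j+\sum_j(U_j-U_0)\nabla\pi_j$, so $|\nabla\tilde U|\le\Lambda+\eta$ and $-\nabla\tilde U\cdot f\ge h-2\eta|f|$.

Now fix $\lambda>1$ with $\lambda\Lambda<\ub$ and take $U:=\lambda\tilde U$. Since $h\ge D|f|$,
\[
 p\cdot f\ge h+\bigl((\lambda-1)D-2\lambda\eta\bigr)|f|.
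\]
Small $\eta$ and $\delta$ give $|p|\le\ub$, \eqref{eq:spring} and $D+A+\delta\le\ub$. Integrating \eqref{eq:spring} along the route from $q$ gives $U(q)\ge D|q|$.
\end{proof}

Set $p(0):=0$. For $E\ge0$, consider the forces that deliver at most $E$ more power along the profile than the spring does:
\begin{equation}
 K(q,E):=\{k\in\R^n:\ |k|\le\ub,\ \ k\cdot f(q)\le p(q)\cdot f(q)+E\}.
 \label{eq:K}
\end{equation}
This compact convex set contains $p(q)$. By \eqref{eq:h} and Lemma~\ref{lem:potential}, it also contains every force needed on the profile or on a slowed copy of it, with a margin:
\begin{equation}
 \theta a_M(q)-\tau+v\in K(q,E)\qquad\text{for }M\in\mathcal M,\ \theta\in[0,1],\ |\tau|\le D,\ |v|\le\delta .
 \label{eq:margin}
\end{equation}

Both of our controllers select a force in $K$ that nearly maximizes the push along the velocity error. With a speed override $s\in[0,1]$, they satisfy
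\begin{equation}
 \sigma:=sf(q)-\dot q,\qquad u\in K(q,E),\qquad
 \sigma\cdot(k-u)\le\ub^2E\quad\text{for all }k\in K(q,E).
 \label{eq:key}
\end{equation}
This one condition accounts for both the energy balance and the attraction to the profile. For the latter, write \eqref{eq:plant} as
\begin{equation}
 M\dot\sigma=b\,(w-u),\qquad
 w:=\frac1b\Bigl(M\frac{d}{dt}\bigl(sf(q)\bigr)+C(q,\dot q)\dot q\Bigr)-\tau,
 \label{eq:error}
\end{equation}
and let $w_0:=s^2a_M/b-\tau$. Substituting $\dot q=sf-\sigma$ shows that, for $|\sigma|\le1$, the matrix $\dot M$ is bounded and $|w-w_0|\le c(|\dot s|+|\sigma|)$, uniformly over the plants. We can therefore fix $\omega>0$ and $R\in(0,1]$, with $R$ as small as we like, such that
\begin{equation}
 |w-w_0|+\tfrac12\|\dot M\|\,|\sigma|\le\delta/4\qquad\text{whenever }|\dot s|\le\omega,\ |\sigma|\le R .
 \label{eq:small}
\end{equation}

\begin{lemma}\label{lem:key}
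Suppose \eqref{eq:key} holds almost everywhere along a motion, with $E\le1$. Let $c_0:=1+\ub^2$, $c_1:=4\sqrt{\mhi}\,\ub^2/\delta$, $\alpha:=\delta/(2\sqrt{\mhi})$ and $V:=|\sigma|_M$. Then
\begin{enumerate}[label=\roman*)]
\item $(u-p)\cdot\dot q\le c_0E$ almost everywhere.
\end{enumerate}
If the motion solves \eqref{eq:plant} under a load for $t\ge t_0$, then also
\begin{enumerate}[label=\roman*),start=2]
\item $\dot V\le-\alpha$ for almost all times with $V>c_1E$, on any interval where $s\equiv0$ and on any interval where $s$ is $\omega$-Lipschitz and $|\sigma|\le R$;
\item $|\dot q(t)|\le c(1+|\dot q(t_0)|)$ for $t\ge t_0$, with $c$ independent of the plant and the load.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Since $u,p\in K$, we have $(u-p)\cdot\dot q=s(u-p)\cdot f+\sigma\cdot(p-u)\le E+\ub^2E$.

ii) By \eqref{eq:margin}, we may take $k=w_0+\delta\sigma/|\sigma|$ in \eqref{eq:key}. This gives $\sigma\cdot(w_0-u)\le-\delta|\sigma|+\ub^2E$, which is at most $-\frac34\delta|\sigma|$ when $V>c_1E$. By \eqref{eq:error}, \eqref{eq:small} and $b\ge1$,
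\[
 V\dot V=b\,\sigma\cdot(w-u)+\tfrac12\sigma^\top\dot M\sigma\le-\tfrac12\delta|\sigma|\le-\alpha V.
\]
If $s\equiv0$, then $\sigma=-\dot q$ and $w_0=-\tau$. In that case \eqref{eq:balance} gives $V\dot V=b\,\sigma\cdot(w_0-u)$ directly, with no restriction on $|\sigma|$.

iii) Taking $k=-\tau+\delta\sigma/|\sigma|$ instead gives
\[
 \dot q\cdot(u+\tau)=sf\cdot(u+\tau)+\sigma\cdot(-\tau-u)\le2\ub\sup|f|+\ub^2-\delta|\sigma| .
\]
Hence $|\dot q|_M$ decreases above a fixed level.
\end{proof}

The simplest choice is $s=1$, $E=0$ and
\begin{equation}
 u\in\argmax_{k\in K(q,0)}\ k\cdot\bigl(f(q)-\dot q\bigr)\qquad(q\neq0).
 \label{eq:static}
\end{equation}
This is a dry-friction law acting on the velocity error. At $q=0$ we admit every $u$ with $|u|\le\ub$ and $u\cdot\sigma\ge(D+\delta)|\sigma|$. By \eqref{eq:margin}, the resulting map is upper semicontinuous with compact convex values, so solutions exist \cite{filippov}.

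\begin{proposition}\label{prop:static}
Let $f$ be admissible and $\ub>\us$. The law \eqref{eq:static} has force limit $\ub$. It has the form $u=-\nabla U(q)-\psi$ with $\dot q\cdot\psi\ge0$, and is passive. For every plant and every load, the set $\{\dot q=f(q)\}$ is invariant, and it is reached in finite time if $|\dot q-f(q)|<R/\chi$ initially.
\end{proposition}

\begin{proof}
At almost every time with $q=0$, also $\dot q=0$ and so $\sigma=0$. Thus \eqref{eq:key} holds almost everywhere with $E=0$. Lemma~\ref{lem:key} i) gives $u\cdot\dot q\le-\frac{d}{dt}U(q)$, and $U\ge0$. If $|\sigma|<R/\chi$, then $V<\sqrt{\mlo}R$, which in turn implies $|\sigma|<R$. By Lemma~\ref{lem:key} ii), $V$ then decreases at rate $\alpha$ whenever it is positive.
\end{proof}

Thus the threshold of Theorem~\ref{thm:lower} is sharp. However, \eqref{eq:static} is discontinuous on the profile, and we have shown only local attraction. The next section removes both drawbacks at the same force limit.

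\section{Dynamic feedback for mechanical systems}\label{sec:dynamic}

\subsection{An obstruction to fixed-gain integral action}

Continuous exact rejection is usually obtained by letting an integrator learn the load. At the target, the integrator is then charged without any work being done, and the environment can exploit this.

We say that a controller has \emph{uniformly continuous force} if for every $\eta>0$ there is a $\Delta>0$ with the following property: in every record, $u$ varies by at most $\eta$ over any interval of length at most $\Delta$ on which $|q|+|\dot q|+|\ddot q|\le1$ almost everywhere.

\begin{theorem}\label{thm:nogo}
Let $f$ be admissible. No exact controller with uniformly continuous force is passive, even if $n=1$ and there is no force limit.
\end{theorem}

\begin{proof}
We construct a round, i) loading the controller slowly and ii) yielding to it quickly, that draws a fixed amount of energy. Fix one plant and a unit vector $v$. Choose $\Delta\le1$ so that $u$ varies by at most $D/4$ over intervals of length $2\Delta$ of the above kind. Fix a smooth nondecreasing function $\beta$ on $[0,\Delta]$ with
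\[
 \beta(0)=\beta'(0)=\beta'(\Delta)=0,\qquad \ell:=\beta(\Delta)>0,\qquad|\beta|+|\beta'|+|\beta''|\le\tfrac12 .
\]
Let $\eta>0$ be small, and start from any record that ends with $|\dot q|\le\eta$.

i) Apply $\tau=0$ until a time $t_1$, and then $\tau=D_1(t-t_1)v$ until $t_2:=t_1+D/D_1$. This is a regular load. By exactness, the motion follows a route from some time on that does not depend on $t_1$. For large $t_1$, therefore,
\begin{equation}
 |q|+|\dot q|+|\ddot q|\le\eta\quad\text{on }[t_1-\Delta,t_2].
 \label{eq:quiet}
\end{equation}
By \eqref{eq:balance}, the work in this step is the change in kinetic energy minus $\int\tau\cdot\dot q\,dt$, which is at least $-O(\eta)$. Moreover, \eqref{eq:plant} gives $u=-\tau+O(\eta)$ almost everywhere on $[t_1,t_2]$.

ii) Prescribe $q(t_2+t)=q(t_2)+t\dot q(t_2)-\beta(t)v$ for $t\in[0,\Delta]$. For small $\eta$, uniform continuity applies on $[t_2-\Delta,t_2+\Delta]$ and gives $|u+Dv|\le D/2$ during this motion. Its work is thus at least $D\ell/2-O(\eta)$, and it ends with $|\dot q|\le\eta$.

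The implied constants do not depend on the record. For small $\eta$, every round yields at least $D\ell/4$, so the work is unbounded.
\end{proof}

The proof uses only one plant, and uses exactness only through \eqref{eq:quiet}. It therefore applies to PACER with the super-twisting pair, a constant gain $L$ and a locally Lipschitz nominal law $k$. In the notation of \cite{pacer},
\[
 u=k(q,\dot q)-\sqrt L\,\mu|y|^{1/2}\sgn y+\zeta,\qquad \dot y=\ddot q-k(q,\dot q),\qquad|\dot\zeta|\le L\Gamma ,
\]
so the force is uniformly continuous. For a unit mass and $D_1<L\Gamma$, property \eqref{eq:quiet} follows from \cite[Prop.~1 and Cor.~3]{pacer}. These state that $y$ and $\zeta+\tau$ vanish after a finite time and stay zero, after which the motion obeys the globally asymptotically stable equation $\ddot q=k(q,\dot q)$. Hence this controller is not passive for any $L>0$.

\subsection{Exact rejection with a continuous force}

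Theorem~\ref{thm:nogo} leaves room for a controller that reacts faster each time it loses energy. We implement this with a small energy reserve $E$ whose reciprocal is the feedback gain:
\begin{subequations}\label{eq:controller}
\begin{align}
 u&=\Pi_{K(q,E)}\bigl(\zeta+\nu(\sigma/E)\bigr),\qquad \sigma=sf(q)-\dot q,\\
 \dot\zeta&\in\kappa\Sgn(u-\zeta),\\
 \dot E&=\min\bigl\{(p(q)-u)\cdot\dot q,\ E(1-E/E_0)\bigr\}.
\end{align}
\end{subequations}
Here $\Pi_K$ is the Euclidean projection onto $K$. The set $\Sgn x$ is $\{x/|x|\}$ for $x\ne0$ and the closed unit ball for $x=0$, and
\[
 \nu(x):=x\sqrt{1+\rho/|x|},\qquad\nu(0):=0 .
\]
The constants $\rho,\kappa,E_0$ are positive, and initially $|\zeta|\le\ub$ and $0<E\le E_0$. Near $\sigma=0$, with the projection inactive, this is a super-twisting loop.

Far from the profile, the force limit may be too small to catch up directly. The override $s$ then brakes the system and restarts it gently. With $e:=f(q)-\dot q$ and $r:=R/(3\chi)$, it is generated by three modes, beginning with the first:
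\begin{enumerate}[label=\arabic*)]
\item \emph{Track:} $s=1$. Go to Recover when $|e|\ge R$.
\item \emph{Recover:} $\dot s\in\omega\Sgn(s^\circ-s)$, with $s^\circ:=\min\{1,(2-|\sigma|/r)_+\}$. Go to Engage when $|e|\le r$.
\item \emph{Engage,} entered at $t_{\rm e}$: $s(t)=s(t_{\rm e})+(t-t_{\rm e})+|e(t)-e(t_{\rm e})|/r$. Go to Track when $s=1$.
\end{enumerate}
Thus $s$ is continuous and stays in $[0,1]$. By construction, Engage lasts at most one time unit, and $|e|\le2r$ throughout it.

The following is the main result.

\begin{theorem}\label{thm:main}
Let $f$ be admissible, $\ub>\us$ and $\varepsilon>0$, and take $R\le\varepsilon$. There are $\rho,\kappa>0$ such that, for all sufficiently small $E_0$, the controller \eqref{eq:controller} has force limit $\ub$, produces a force that is continuous in time, and has the following properties.
\begin{enumerate}[label=\alph*)]
\item It is passive. Along every motion, $E>0$ and, almost everywhere,
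\begin{equation}
 u\cdot\dot q\le-\tfrac{d}{dt}\bigl(U(q)+E\bigr).
 \label{eq:passive}
\end{equation}
\item It holds $f$ within $\varepsilon$.
\item It is exact. More precisely, let $T:=c(1+|\dot q(t_0)|)$, where $c$ is a constant independent of the plant, the load and the past. If $\tau$ is a load for $t\ge t_0$, then $|\dot q-f(q)|\le\varepsilon$ for $t\ge t_0+T$. If the load is regular, then $\dot q=f(q)$ and $E$ is nondecreasing for $t\ge t_0+T$.
\end{enumerate}
\end{theorem}

\begin{proof}
We show that 1) the controller is well posed and passive, 2) under a load it ends up in Track with $\sigma/E$ bounded, 3) under a regular load the projection becomes inactive, and 4) the error then vanishes in finite time. Throughout, $E_0\le1$. Constants denoted by $c$, and the time bounds, are independent of the plant, the load, the past and $E_0$. All statements concern every solution, so uniqueness is not needed.

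1) The function $p\cdot f$ is continuous, and for $E>0$ the force $k=0$ satisfies both constraints in \eqref{eq:K} strictly. Hence $K(q,E)$ varies continuously, and $u$ is a continuous function of $(q,\dot q,s,\zeta,E)$. If $p(0)$ is allowed to range over the ball of radius $\ub$, the right-hand side in each mode is upper semicontinuous with compact convex values. Local solutions therefore exist, both in closed loop and along prescribed motions \cite{filippov}. The value of $p(0)$ is immaterial, since $\dot q=0$ at almost every time with $q=0$.

If $|\zeta|>\ub$, then $\zeta\cdot(u-\zeta)<0$, so $|\zeta|\le\ub$ is preserved. For $\sigma\ne0$, write $\nu(\sigma/E)=g\sigma$ with a scalar $g\ge1/E$. The variational inequality of the projection gives, for every $k\in K(q,E)$,
\[
 g\,\sigma\cdot(k-u)\le(u-\zeta)\cdot(k-u)\le\tfrac14|k-\zeta|^2\le\ub^2 .
\]
Thus \eqref{eq:key} holds. The last equation of \eqref{eq:controller} preserves $E\le E_0$, and together with Lemma~\ref{lem:key} i) it gives
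\begin{equation}
 |\dot E|\le c_0E .
 \label{eq:Erate}
\end{equation}
So the reserve never empties. Inequality \eqref{eq:passive} follows from $\dot E\le(p-u)\cdot\dot q$.

By \eqref{eq:balance} and $|u|\le\ub$, there is no finite escape. Between two visits to Recover, $|e|$ must rise from at most $2r$ to $R$, so switches do not accumulate. Solutions thus exist for all time, $u$ is continuous, and a) holds.

2) Let $\tau$ be a load for $t\ge t_0$. Take $E_0$ so small that $c_1E_0\le\sqrt{\mlo}\,r$ and $c_0c_1E_0\le\alpha/2$. Then $V\le c_1E$ implies $|\sigma|\le r$. In Track and Recover, $|\dot s|\le\omega$. As long as $|\sigma|\le R$ in these modes, Lemma~\ref{lem:key} ii) and \eqref{eq:Erate} give
\begin{equation}
 \dot V\le-\alpha,\qquad\tfrac{d}{dt}(V-c_1E)\le-\alpha/2\qquad\text{whenever }V>c_1E .
 \label{eq:reach}
\end{equation}
This yields a \emph{capture property}. Suppose $|\sigma|\le2r$ at some time in one of these two modes. Then, while the mode lasts, $V\le2\sqrt{\mhi}\,r$ and hence $|\sigma|\le2\chi r<R$. Moreover, $V\le c_1E$ is reached within a bounded time and is then maintained.

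Suppose the mode is Recover and is not left. While $|\sigma|>2r$, we have $s^\circ=0$, so $s$ reaches zero within the time $1/\omega$ and stays there. Then $V$ decreases at rate $\alpha$ by Lemma~\ref{lem:key} ii). In view of part iii) of the lemma, $|\sigma|\le2r$ occurs within a time $c(1+|\dot q(t_0)|)$. By capture, $|\sigma|\le r$ holds after a further bounded time. Then $s^\circ=1$, so $s$ reaches one and $|e|=|\sigma|\le r$. Hence Recover ends within a time $c(1+|\dot q(t_0)|)$.

Engage hands over to Track with $|\sigma|=|e|\le2r$, and by capture Track is then never left. If the mode at $t_0$ is Track, then \eqref{eq:reach} shows that within a bounded time either it is left or capture occurs. In all cases, after a time $c(1+|\dot q(t_0)|)$ we have permanently
\begin{equation}
 s=1,\qquad V\le c_1E,\qquad|\dot q-f(q)|\le r\le\varepsilon .
 \label{eq:layer}
\end{equation}
If $e(t_0)=0$, the mode at $t_0$ is Engage or Track. The same argument then gives $|e|<R\le\varepsilon$ for all $t\ge t_0$, which is b).

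3) Now let the load be regular and let \eqref{eq:layer} hold. Then $\dot q$ is bounded and $|\ddot q|\le cb$. Because of the factor $1/b$ in \eqref{eq:error}, $w$ is Lipschitz in time, with a constant $c_w$ that is independent of the plant and of $\rho$, $\kappa$ and $E_0$. Choose
\[
 \kappa:=2(c_w+1),\qquad\rho:=\delta/(2\chi+1),
\]
and define
\[
 x:=\sigma/E,\qquad z:=w-\zeta,\qquad y:=\nu(x)-z,\qquad\Psi(v):=\Pi_{K(q,E)}(w+v)-w .
\]
By \eqref{eq:margin} and \eqref{eq:small}, the ball of radius $\delta/2$ about $w$ lies in $K(q,E)$. Thus $\Psi$, which is monotone and $1$-Lipschitz, is the identity on $\{|v|\le\delta/2\}$. We have $|x|\le c_1/\sqrt{\mlo}$, $|z|\le2\ub$, $|\dot z|\le c_w+\kappa$ and $u-w=\Psi(y)$. By \eqref{eq:error},
\begin{equation}
 \dot x=-\frac bE\,M^{-1}\Psi(y)-\frac{\dot E}{E}\,x .
 \label{eq:fast}
\end{equation}

Let $Y:=x-z$. It is bounded, and $|y-Y|=|\nu(x)-x|\le\rho/2$. If $|Y|\ge\rho$, monotonicity of $\Psi$ between $\rho Y/|Y|$ and $Y$ gives $Y\cdot\Psi(Y)\ge\rho|Y|$, and so $Y\cdot\Psi(y)\ge\rho|Y|/2$. By \eqref{eq:Erate} and \eqref{eq:fast},
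\[
 \tfrac{d}{dt}\tfrac12|Y|_M^2\le\Bigl(c-\frac{\rho}{2E_0}\Bigr)|Y|\qquad\text{whenever }|Y|\ge\rho .
\]
For small $E_0$, $|Y|_M$ therefore decreases at least at unit rate while it exceeds $\sqrt{\mhi}\,\rho$. After a bounded time, $|Y|\le\chi\rho$ holds permanently, and hence $|y|\le\delta/2$. From then on, $\Psi(y)=y$, $u-\zeta=\nu(x)$ and $\dot z\in\dot w-\kappa\Sgn x$.

4) Let $W:=2\sqrt{\mhi}\,|y|_{M^{-1}}$, so that $2|y|\le W\le2\chi|y|$, and consider
\[
 Q:=\max\{|z|,W\}.
\]
This function is continuous in time and locally Lipschitz where $x\ne0$. We estimate its derivative where $x\ne0$ and $Q>0$.

If $|z|\ge W$, then $|y|\le|z|/2$. The angle between $z$ and $\nu(x)=z+y$ is then at most $\pi/6$, and $\nu(x)$ points along $x$. Hence
\[
 \tfrac{d}{dt}|z|\le c_w-\tfrac{\sqrt3}{2}\kappa\le-1 .
\]

If $W\ge|z|$, then $|\nu(x)|\le(2\chi+1)|y|$. The Jacobian $\nu'(x)$ is symmetric. Its radial eigenvalue is $(2|x|+\rho)/(2|\nu|)$, and its other eigenvalues equal $(|x|+\rho)/|\nu|$. Therefore
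\[
 \nu'(x)\ge\frac{\rho}{2|\nu(x)|}\,I,\qquad|\nu'(x)x|\le|\nu(x)|\le c .
\]
By \eqref{eq:fast}, $\dot y$ equals $-(b/E)\nu'(x)M^{-1}y$ plus bounded terms, so
\[
 \tfrac{d}{dt}\tfrac12|y|_{M^{-1}}^2
 \le-\frac bE\,(M^{-1}y)^\top\nu'(x)\,M^{-1}y+c|y|
 \le\Bigl(c-\frac{\rho}{2(2\chi+1)\mhi^2E_0}\Bigr)|y| .
\]
For small $E_0$, this gives $\dot W\le-1$.

Hence $\dot Q\le-1$ at almost every time with $x\ne0$ and $Q>0$. At a time with $x=0$ and $Q>0$, we have $y=-z\ne0$. Since $\dot\sigma=-bM^{-1}y$ is continuous and nonzero there, such a time is an isolated zero of $x$. It follows that $Q$ decreases at least at unit rate on every interval where it is positive. As $Q\le\max\{2\ub,\chi\delta\}$, it vanishes within a bounded time and stays zero.

Then $\nu(x)=y+z=0$, so $\dot q=f(q)$ and $u=a_M/b-\tau$. Finally, $(p-u)\cdot\dot q\ge\delta|f|\ge0$ by \eqref{eq:spring}, so $E$ is nondecreasing.
\end{proof}

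By \eqref{eq:balance} and \eqref{eq:passive}, the closed loop has the storage function $\frac1{2b}|\dot q|_M^2+U(q)+E$ at the contact port. Since $U\ge D|q|$, position and velocity stay bounded in contact with any environment that can supply only finite energy.

The gain $1/E$ grows at most exponentially, by \eqref{eq:Erate}, and it stays bounded once the external force is a regular load for good. It has no bound that is uniform over all records. Such a bound would make the force uniformly continuous, contrary to Theorem~\ref{thm:nogo}.

If passivity is not required, the same construction settles the saturated problem in several degrees of freedom with a fixed gain.

\begin{corollary}\label{cor:active}
Let $f$ be admissible. If $\ub>D+A$, then for every $\varepsilon>0$ there is an exact controller with force limit $\ub$ and uniformly continuous force that holds $f$ within $\varepsilon$. If $\ub<D+A$, then for small $\varepsilon$ no controller with force limit $\ub$ holds $f$ within $\varepsilon$.
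\end{corollary}

\begin{proof}
In \eqref{eq:controller}, freeze $E=E_0$ and let $K$ be the ball of radius $\ub$. Then \eqref{eq:margin} holds with $\delta=\ub-D-A$, and the projection gives \eqref{eq:key} as before. Steps 2)--4) use nothing else about $K$ to prove holding and exactness. The map $\nu$ is uniformly continuous, and $\zeta$, $s$ and $\sigma$ have bounded rates when $\dot q$ and $\ddot q$ are bounded. So the force is uniformly continuous. The second claim is step ii) of the proof of Theorem~\ref{thm:lower}, which does not use passivity.
\end{proof}

The additional force that passivity costs is therefore exactly $(\Lambda-D-A)_+$.

\section{Passive replanning via convex optimization}\label{sec:replan}

We now keep the routes of an admissible profile $f$ and plan the speed along them. As in \cite{verscheure,pacer}, the useful variable is the squared speed. Let $G$ be a $\mathcal C^2$ function that is bounded together with its first two derivatives, with $\inf G>0$. Then $\sqrt G f$ is admissible, and its inertial force
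\[
 a_M[G]=G\,a_M+\tfrac12(\nabla G\cdot f)\,Mf
\]
is linear in $G$. With $\hat f:=f/|f|$, consider the constraints
\begin{equation}
 |a_M[G]|\le\ub-D-\delta,\qquad|\nabla U|\le\ub,\qquad
 -\hat f\cdot\nabla U\ge D+\delta+\bigl(\hat f\cdot a_M[G]\bigr)_+ ,
 \label{eq:plan}
\end{equation}
for all $M\in\mathcal M$ and $q\ne0$. Here $U$ is continuous, smooth away from the target, and zero at the target. The constraints are jointly convex in $(G,U,\delta)$.

\begin{proposition}\label{prop:replan}
\leavevmode
\begin{enumerate}[label=\roman*)]
\item The threshold $\us$ of $\sqrt Gf$ is a convex function of $G$. It is less than $\ub$ if and only if \eqref{eq:plan} holds for some $U$ and some $\delta>0$.
\item Let a family of functions $G\le1$ have a common positive lower bound and common bounds on two derivatives, and let all of them satisfy \eqref{eq:plan} with the same $U$ and $\delta>0$. Run \eqref{eq:controller} with $K$ defined by $f$ and $U$, and with the active profile $\sqrt Gf$ in $\sigma$ and $e$. Then one choice of parameters gives the conclusions of Theorem~\ref{thm:main} for every member. Under non-accumulating switches between members whose values $G(q)$ agree at the current position, $u$ stays continuous and \eqref{eq:passive} holds.
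\item Suppose that such a switch occurs under a regular load after the recovery time of Theorem~\ref{thm:main} c), and that the values of $\nabla G\cdot f$ agree as well. Then the new profile is followed exactly from the instant of the switch.
\end{enumerate}
\end{proposition}

\begin{proof}
i) The cycles do not depend on $G$. The numerator in \eqref{eq:threshold} is the integral of $D+\sup_M(\hat f\cdot a_M[G])_+$ with respect to arc length. Thus $A$ and $\Lambda$ are suprema of convex functions of $G$. If $\us<\ub$, Lemma~\ref{lem:potential} gives \eqref{eq:plan}. Conversely, \eqref{eq:plan} gives $D+A<\ub$, and makes $U$ drop along each arc by at least $1+\delta/\ub$ times that arc's term in the numerator. Summing over a cycle gives $\Lambda\le\ub/(1+\delta/\ub)<\ub$.

ii) By \eqref{eq:plan}, the inclusion \eqref{eq:margin} holds with $a_M[G]$ for every member. Lemma~\ref{lem:key} i) holds because $s\sqrt G\le1$. All other constants depend only on the common bounds. At a switch, $\sigma$, $e$ and $K$ do not jump, and neither does $U+E$.

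iii) At the switch, $\sigma=0$ and $w=a_M[G]/b-\tau$ does not jump. Hence $V=0$, $Y=0$ and $Q=0$ hold for the new profile, and steps 2)--4) of the proof of Theorem~\ref{thm:main} show that $Q$ stays zero.
\end{proof}

The two switching conditions are those of \cite[Prop.~4]{pacer}, and they are linear in $G$. Speed and acceleration limits are convex in $G$ too. Passive replanning is thus a convex problem, although an infinite-dimensional one.

\section{Example: A spiral approach}\label{sec:example}

Consider a point mass of at most $m$ in the plane, so that $\mathcal M=\{mI\}$. With $J$ the rotation by a right angle, let
\[
 f(q)=\frac{v_0\,Bq}{\sqrt{\ell^2+|q|^2}},\qquad B:=-\cos\vartheta\,I+\sin\vartheta\,J,\qquad0\le\vartheta<\frac\pi2 .
\]
The routes are logarithmic spirals, and Proposition~\ref{prop:geometry} iii) gives $\gamma=1/\cos\vartheta$. The speed decreases along each route, so $h=D|f|$ and $\Lambda=D\gamma$. With $\varrho:=|q|/\ell$, the tangential and normal accelerations have the magnitudes
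\[
 \frac{v_0^2}{\ell}\,\frac{\varrho\cos\vartheta}{(1+\varrho^2)^2}
 \qquad\text{and}\qquad
 \frac{v_0^2}{\ell}\,\frac{\varrho\sin\vartheta}{1+\varrho^2}.
\]
Hence
\[
 \us=\max\Bigl\{D+A,\ \frac{D}{\cos\vartheta}\Bigr\},\qquad A\le\frac{mv_0^2}{2\ell}.
\]

Take $m=10$\,kg, $v_0=0.5$\,m/s, $\ell=0.25$\,m, $D=100$\,N and $\vartheta=\pi/3$. By Corollary~\ref{cor:active}, any force limit above $105$\,N suffices for exact control. For passive exact control the threshold is $200$\,N, and slowing down does not lower it.

The threshold can also be infinite. The profile
\[
 f(q)=\frac{Jq-|q|^2q}{(1+|q|^2)^{3/2}}
\]
is admissible. Along its routes, $|q|$ decays as $(2\phi)^{-1/2}$ in the polar angle $\phi$, so they have infinite length and $\gamma=\infty$. This profile can be followed exactly with bounded force. Yet under no fixed force limit can passive controllers hold it arbitrarily well.

\section{Discussion and related work}\label{sec:discussion}

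Passive designs commonly treat the non-conservative part of a velocity field as the difficulty, and pay for it from a tank \cite{kronander}. Under unknown loads, the deciding quantity is different. Fields with curl need no tank once $\ub>\us$ (Prop.~\ref{prop:static}), while even a gradient field has leverage greater than one if its routes bend (Prop.~\ref{prop:geometry}). Califano et al.\ \cite{califano} identify the joint treatment of passivity, safety and performance as the main open challenge for tank-based control, and note that the action must be cut off when the tank empties. Our results resolve the trade-off between passivity and accuracy for the point-to-point fields considered here. The reserve $E$ pays only for continuity of the force. It can be arbitrarily small and is never exhausted.

The problem of exact recovery of a profile with a continuous input comes from \cite{pacer}, as does the switching scheme. Relative to \cite[Thm.~2]{pacer}, Theorem~\ref{thm:main} is global and passive, allows several degrees of freedom and a configuration-dependent inertia, and works at every force limit above the optimal one. The recovered object differs, however. PACER restores a chosen second-order law, including its behaviour off the profile, whereas we restore the profile itself.

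Several ingredients are known. Lemma~\ref{lem:potential} follows the construction of available storage \cite{willems} and of potentials from cyclic inequalities \cite{rockafellar}. The link between chains with a small total jump and Lipschitz Lyapunov functions is developed by Fathi and Pageault \cite{fathi}, and the smoothing is of the kind used by Wilson \cite{wilson}. Exact tracking of gradient lines by sliding modes is due to Guldner and Utkin \cite{guldner}. Proxy-based sliding mode control \cite{kikuuwe} combines accuracy under small forces with compliance under large ones. Passivity has also been imposed as a constraint in optimization-based feedback \cite{sweatland}. The inner loop of \eqref{eq:controller} is a multivariable super-twisting algorithm \cite{levant,nagesh}, for which uncertain input matrices are treated in \cite{moreno}, and its integrator uses the conditioning of Seeber and Reichhartinger \cite{seeber}. What we add is the threshold \eqref{eq:threshold} with its matching lower and upper bounds, the obstruction of Theorem~\ref{thm:nogo}, and the coupling of projection, gain and reserve that circumvents it.

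The results have limits. The case $\ub=\us$ is not decided. Definition~\ref{def:profile} excludes the profiles with finite-time arrival that \cite{pacer} treats in one dimension. The exact form of $h$ uses that $b$ has no upper bound, although the bound $D\gamma$ does not. Forces are limited in the Euclidean norm, and the lower bound concerns controllers without a force sensor. The potential $U$ is in general not available in closed form. Finally, the analysis is in continuous time with exact measurements. Sampling and actuator lag restrict the usable gain, and Theorem~\ref{thm:nogo} indicates that an implementation must then relax either passivity or exactness.

\section{Conclusion}

For a fully actuated system and an admissible velocity profile, the force needed to hold the profile passively under unknown loads is the larger of two numbers. One is the force needed to execute the motion. The other is the most work that a cycle of routes can deliver per unit distance by which the system is dragged. Above this threshold, a passive controller with continuous force recovers the profile exactly from every state under regular loads, although its force cannot be uniformly continuous. Profiles with finite-time arrival, underactuation and sampled implementations remain open.

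\end{document}
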